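# Recovering evolutionary trees from sequences shorter than the alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the general Markov model on $r$ letters, the LogDet distance computed from fewer than $r$ sites is infinite. We show that the topology can nevertheless be recovered from far fewer sites, although most letters then never appear. Suppose that the letter frequencies are of order $1/r$ and that the mutation matrices are well conditioned, but otherwise arbitrary and unknown. For trees of bounded depth, our algorithm needs $\mathcal O(r^{1-c}\log n)$ sites, where $n$ is the number of leaves and $c>0$. For every depth, the sample length $\ell$ is at most linear in $r$ and polynomial in $n$, and the running time is $\mathcal O(n^2\ell)$. We also prove a matching lower bound. For fixed $n$, the optimal sample length is $r^{1-\Theta(1/\log(1/f))}$, where $f$ is the length of the shortest internal edge.

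## 1 Introduction

Must a sequence be as long as its alphabet before it can reveal a tree? The question does not arise for nucleotides. It does arise when a character is a group of interacting sites, a haplotype, or an allele, because the number $r$ of states can then be large.

The standard tool for unrestricted substitution processes is the determinant of the $r\times r$ matrix $\mathbf J$ of joint letter probabilities at two leaves (Lake 1994; Steel 1994). Csűrös (2002, Lemma 1) based his LogDet estimator on the identity

$$\mathbb E\det\hat{\mathbf J}=\Big(1-\frac1\ell\Big)\cdots\Big(1-\frac{r-1}{\ell}\Big)\det\mathbf J$$

for the empirical matrix $\hat{\mathbf J}$ of $\ell\ge r$ sites. For $\ell<r$ the factor vanishes, and so does $\det\hat{\mathbf J}$ on every sample.

We show that this barrier belongs to the estimator and can be passed. We then determine how far below $r$ any algorithm can go.

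### 1.1 The general Markov model over a large alphabet

An evolutionary tree has an unrooted binary topology $\Psi$ with $n\ge4$ leaves. Every node $u$ carries a random label $\xi^{(u)}\in\{1,\dots,r\}$, and each value has positive probability. The labels evolve from a root by one stochastic matrix per edge. The position of the root plays no role here. A sample of length $\ell$ consists of the leaf labels at $\ell$ independent, identically distributed sites.

For nodes $u,v$, let $\mathbf J_{uv}$ be the joint probability matrix of their labels. Let $\boldsymbol\Pi_u$ be the diagonal matrix of letter frequencies at $u$. Put

$$\mathbf A_{uv}=\boldsymbol\Pi_u^{-1/2}\mathbf J_{uv}\boldsymbol\Pi_v^{-1/2},\qquad d(u,v)=-\frac1r\ln|\det\mathbf A_{uv}|.$$

The Cauchy–Schwarz inequality and the Markov property give

$$\|\mathbf A_{uv}\|\le1,\qquad \mathbf A_{uv}=\mathbf A_{uo}\mathbf A_{ov}\quad\text{if $o$ is on the path from $u$ to $v$.}\tag{1}$$

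Hence $d$ is additive along paths. It is the paralinear distance divided by $r$, which puts it on the scale of substitutions per site. We write $s_1(\mathbf A)\ge\dots\ge s_r(\mathbf A)$ for singular values.

**Definition 1.** *Let $\beta\ge1$, $0<\theta<1$ and $0<f\le1$. An evolutionary tree is a $(\beta,\theta,f)$-tree if*

- *all letter frequencies at the leaves lie in $[1/(\beta r),\beta/r]$;*
- *$s_r(\mathbf A_{uv})\ge\theta$ for every edge $uv$;*
- *$d(u,v)\ge f$ for every internal edge $uv$.*

The second condition says that no edge is saturated. For example, suppose that every letter changes with probability at most $p<1/2$, in both directions along an edge. Then $\mathbf A_{uv}$ has diagonal at least $1-p$ and off-diagonal part of norm at most $p$, so $s_r(\mathbf A_{uv})\ge1-2p$.

Some condition of this kind is necessary. Without it, an edge could owe its whole length to the almost complete mixing of two letters, and $\Omega(r)$ sites would be needed to see either of them.

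The *depth* $\varrho$ is the least number such that, after any edge is deleted, each of its endpoints is within $\varrho$ edges of a leaf. It is $\mathcal O(\log n)$ for all trees, and $\mathcal O(\log\log n)$ for almost all trees under the uniform and Yule–Harding distributions (Erdős et al. 1999a).

### 1.2 Sample length and alphabet size

The analyses of Erdős et al. (1999b), Csűrös (2002), and Mossel and Roch (2006) concern the growth of the sample length with $n$. Their bounds involve reciprocals of determinants, which are exponential in $r$ when $d$ is constant. The spectral method of Anandkumar et al. (2011) depends polynomially on $r$. All these methods use full-rank estimates of $r\times r$ matrices.

The alphabet size is no obstacle when the substitution process has a known symmetric form, as in the random cluster model of Mossel and Steel (2004). For the general model, we know of no earlier bound that is sublinear in $r$.

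Theorem 2 gives such a bound. Theorem 3 and Corollary 6 show that its exponent approaches 1 at the right rate as $f\to0$. Theorem 4 treats the estimation of a single distance, where each of the exponents $1/2,3/4,5/6,\dots$ is optimal for some range of accuracies.

### 1.3 Estimating a determinant without its matrix

The distance $d$ is the mean of $-\ln s_i$. We approximate the logarithm by a polynomial, and estimate the mean of that polynomial without bias.

Several ideas here come from other problems.

- Kong and Valiant (2017) estimate spectral moments of a covariance matrix from fewer samples than its dimension. Khetan and Oh (2019) estimate spectral sums from a few exact matrix entries. These are the closest precedents for our estimator.
- Han et al. (2015) compute log-determinants of known matrices with Chebyshev expansions and the random probes of Hutchinson (1989). Xu et al. (2018) analyze Chebyshev recurrences with independent noisy factors.
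- Lower bounds by moment matching were developed for support size by Raskhodnikova et al. (2009), and with Chebyshev polynomials by Wu and Yang (2019).
- Mixtures on different topologies can have the same distribution at a single site (Matsen and Steel 2007; Štefankovič and Vigoda 2007). We need a quantitative version of this for many sites.

Two difficulties are specific to trees. A polynomial can make distant leaves look close, so we must decide which estimates to trust. Also, the hardness of estimating distances does not imply the hardness of recovering a topology, so the lower bound needs its own construction.

## 2 The Chebyshev Triplets algorithm

For distinct leaves $u,v$, let $\mathbf G_{uv}=r\mathbf J_{uv}/(2\beta)$. The bounds on the frequencies give

$$\frac{s_i(\mathbf A_{uv})}{2\beta^2}\le s_i(\mathbf G_{uv})\le\frac{s_i(\mathbf A_{uv})}{2}\le\frac12.\tag{2}$$

Define the *spectral mean* of a function $P$, and the LogDet distance, by

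$$\langle P\rangle_{uv}=\frac1r\sum_{i=1}^rP\big(s_i(\mathbf G_{uv})\big),\qquad \mathbf D[u,v]=\langle-\ln\rangle_{uv}.$$

Then $\mathbf D[u,v]=d(u,v)+c_u+c_v$, where $c_u=-\frac1{2r}\ln\det\big(r\boldsymbol\Pi_u/(2\beta)\big)>0$. Thus $\mathbf D$ is a tree metric on $\Psi$ with the same internal edge lengths as $d$.

We estimate spectral means of polynomials in §2.1 and choose two polynomials in §2.2. In §2.3 we use them to select reliable distances, from which §2.4 builds the tree. Throughout, $T_j$ and $U_j$ are the Chebyshev polynomials of the first and second kind.

### 2.1 Estimating spectral means

**Lemma 1.** *Let $P$ be an even polynomial of degree at most $m$ with $|P|\le1$ on $[-1,1]$. Suppose that the frequencies at $u$ and $v$ are at most $\beta/r$. For every integer $b\ge1$, there is an unbiased estimator of $\langle P\rangle_{uv}$ that uses $mb$ sites and has variance at most*

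$$\frac{2m^2}{r}\Big(1+\frac{4r}{3b}\Big)^m.$$

*Given the Chebyshev coefficients of $P$, it is computed with $\mathcal O(mb)$ arithmetic operations.*

*Proof.* The matrix

$$\mathbf H=\begin{pmatrix}0&\mathbf G_{uv}\\ \mathbf G_{uv}^{\top}&0\end{pmatrix}$$

has norm at most $1/2$, and $\langle P\rangle_{uv}=\operatorname{tr}P(\mathbf H)/(2r)$.

To a site with labels $x$ and $y$, assign the $2r\times2r$ matrix with entries $r/(2\beta)$ in positions $(x,r+y)$ and $(r+y,x)$, and zeros elsewhere. Its expectation is $\mathbf H$. Split the sites into $m$ batches of size $b$. Let $\hat{\mathbf H}_i$ be the average over batch $i$, and let $\mathbf E_i=\hat{\mathbf H}_i-\mathbf H$.

Every letter, and hence every pair of letters, has probability at most $\beta/r$. Bounding variances by second moments, we get for every fixed matrix $\mathbf W$

$$\mathbb E\|\mathbf E_i\mathbf W\|_F^2\le\frac r{4b}\|\mathbf W\|_F^2,\qquad \mathbb E\big(\operatorname{tr}\mathbf E_i\mathbf W\big)^2\le\frac r{2b}\|\mathbf W\|_F^2,\tag{3}$$

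where $\|\cdot\|_F$ is the Frobenius norm.

Run the Chebyshev recurrence with a new batch at each step:

$$\mathbf Y_0=\mathbf I,\qquad\mathbf Y_1=\hat{\mathbf H}_1,\qquad\mathbf Y_j=2\hat{\mathbf H}_j\mathbf Y_{j-1}-\mathbf Y_{j-2}.$$

By induction on $j$,

$$\mathbf Y_j=T_j(\mathbf H)+\sum_{i=1}^j e_i\,U_{j-i}(\mathbf H)\,\mathbf E_i\mathbf Y_{i-1},\tag{4}$$

where $e_1=1$ and $e_i=2$ for $i>1$. The summands are martingale differences, so $\mathbb E\mathbf Y_j=T_j(\mathbf H)$. Since $U_k(x)^2\le1/(1-x^2)$, we have $\|U_k(\mathbf H)\|^2\le4/3$.

Put $w=4r/(3b)$ and $F_j=\mathbb E\|\mathbf Y_j\|_F^2$. Equations (3) and (4) give

$$F_j\le2r+w\sum_{i<j}F_i,\qquad\operatorname{Var}(\operatorname{tr}\mathbf Y_j)\le2w\sum_{i<j}F_i.$$

Therefore $F_j\le2r(1+w)^j$ and $\operatorname{Var}(\operatorname{tr}\mathbf Y_j)\le4r(1+w)^j$.

Let $\mathbf z$ be an independent vector of uniform random signs. Given $\mathbf Y_j$, the number $\mathbf z^\top\mathbf Y_j\mathbf z$ has mean $\operatorname{tr}\mathbf Y_j$ and variance at most $2\|\mathbf Y_j\|_F^2$. Its total variance is thus at most $8r(1+w)^j$.

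Write $P=\sum_ja_jT_j$. Only even $j$ occur, and $|a_j|\le2$. The estimator is

$$\frac1{2r}\sum_ja_j\,\mathbf z^\top\mathbf Y_j\mathbf z.$$

It is unbiased. The term $j=0$ is constant, and $\sum_{j\ge1}|a_j|\le m$. The triangle inequality for standard deviations gives the variance bound.

Only the vectors $\mathbf y_j=\mathbf Y_j\mathbf z$ are needed. The vector $\mathbf y_j$ differs from $-\mathbf y_{j-2}$ in at most $2b$ coordinates. We store it in place of $\mathbf y_{j-2}$, together with a global sign, and update $\mathbf z^\top\mathbf y_j$ in $\mathcal O(b)$ operations. Initially $\mathbf z^\top\mathbf y_0=2r$, and a coordinate of $\mathbf z$ is drawn only when it is first used. □

The variance is already small when $b$ is a large multiple of $r^{1-1/m}$. This is where the saving comes from.

### 2.2 Two polynomials

For $0<\sigma<1$, put

$$\lambda=\frac{1-\sigma}{1+\sigma},\qquad y(x)=\frac{1+\sigma^2-2x^2}{1-\sigma^2}.$$

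The function $y$ maps $[\sigma,1]$ onto $[-1,1]$, and $y(0)=(\lambda+\lambda^{-1})/2$. Also $1-2\lambda y(x)+\lambda^2=4x^2/(1+\sigma)^2$. The generating function $\sum_{j\ge1}\lambda^jT_j(y)/j=-\frac12\ln(1-2\lambda y+\lambda^2)$ therefore gives

$$-\ln x=\ln\frac2{1+\sigma}+\sum_{j\ge1}\frac{\lambda^j}{j}T_j\big(y(x)\big)\qquad(0<x\le1).\tag{5}$$

**Lemma 2.** *Let $L$ be the even polynomial of degree $2K$ obtained by keeping the terms $j\le K$ in (5). Then $|L|\le K+1$ on $[-1,1]$, and*

$$|L(x)+\ln x|\le\frac{\lambda^{K+1}}{(K+1)(1-\lambda)}\quad(\sigma\le x\le1),\qquad 0\le L(x)\le-\ln x\quad(0<x<\sigma).$$

*Proof.* On $[-1,1]$ we have $|\lambda^jT_j(y(x))|\le\lambda^jT_j(y(0))=(1+\lambda^{2j})/2\le1$. On $[\sigma,1]$ we have $|T_j(y(x))|\le1$, which bounds the tail. On $(0,\sigma)$ every term of (5) is positive. □

The second polynomial detects small singular values. It uses the standard amplification by majority (see Diakonikolas et al. 2010).

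**Lemma 3.** *For $0<\sigma\le1/2$ and $0<\eta\le1/e$, there is an even polynomial $\chi$ of degree at most $54\sigma^{-1}\ln(1/\eta)$ such that $0\le\chi\le1$ on $[-1,1]$, $\chi\le\eta$ on $[\sigma,1]$, and $\chi\ge1-\eta$ on $[0,\sigma/8]$.*

*Proof.* Take an odd integer $N$ with $2/\sigma\le N\le3/\sigma$. For $x=\sin\phi$, let

$$g(x)=\Big(\frac{T_N(x)}{Nx}\Big)^2=\Big(\frac{\sin N\phi}{N\sin\phi}\Big)^2.$$

This is an even polynomial with values in $[0,1]$ on $[-1,1]$. On $[\sigma,1]$ we have $g\le1/4$. On $[0,\sigma/8]$ we have $N\phi\le3\pi/16$, so $g\ge(1-(N\phi)^2/6)^2\ge3/4$.

Let $\chi(x)$ be the probability that at least half of $\lceil8\ln(1/\eta)\rceil$ independent trials succeed, when each succeeds with probability $g(x)$. Hoeffding's inequality gives the two bounds. □

### 2.3 Trusted pairs

Let $\varrho$ be an upper bound on the depth, and set

$$\gamma=\theta^{\varrho+1},\quad\kappa=\frac{16\beta^4}{\gamma^3},\quad\Lambda=\ln\kappa,\quad\eta=\frac{f^2}{200\Lambda^2},\quad m=\Big\lceil7\kappa\ln\frac1\eta\Big\rceil.\tag{6}$$

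Take $L$ from Lemma 2 with $\sigma=1/\kappa$ and $K=\lceil\kappa\ln(1/\eta)\rceil$. Its error on $[1/\kappa,1]$ is at most $\eta$, since $\lambda\le e^{-2/\kappa}$ and $1-\lambda\ge1/\kappa$. Take $\chi$ from Lemma 3 with $\sigma=\sigma_0$, where $\sigma_0=\gamma^2/(2\beta^2)\ge8/\kappa$. Both polynomials have degree at most $m$, and both are bounded by $m$ on $[-1,1]$.

Let $\hat{\mathbf D}[u,v]$ and $\hat\chi_{uv}$ be estimates of $\langle L\rangle_{uv}$ and $\langle\chi\rangle_{uv}$. Let $\mathcal E$ be the event that all these estimates have error at most $\eta$. A pair of leaves is *trusted* if $\hat\chi_{uv}\le2\eta$. The *center* of a triplet of leaves is the node at which their three connecting paths meet.

**Lemma 4.** *In a $(\beta,\theta,f)$-tree, the event $\mathcal E$ implies the following.*

*(a) Leaves at most $2\varrho+2$ edges apart form a trusted pair.*

*(b) For all pairs, $\hat{\mathbf D}[u,v]\le\mathbf D[u,v]+f/10$.*

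*(c) For trusted pairs, $|\hat{\mathbf D}[u,v]-\mathbf D[u,v]|\le f/10$.*

*(d) If $u,x$ is a trusted pair and $y$ is within $\varrho+1$ edges of the center of $uxy$, then $|\hat{\mathbf D}[x,y]-\mathbf D[x,y]|\le f/10$.*

*Proof.* In case (a), equations (1) and (2) give $s_r(\mathbf G_{uv})\ge\sigma_0$, so $\langle\chi\rangle_{uv}\le\eta$. Claim (b) follows from $L\le-\ln+\eta$.

Call a pair *tame* if at most $4\eta r$ singular values of its matrix $\mathbf G$ are below $1/\kappa$. A trusted pair $u,x$ has $\langle\chi\rangle_{ux}\le3\eta$. At most $3\eta r/(1-\eta)\le4\eta r$ of its singular values are then below $\sigma_0/8$, so it is tame.

In case (d), let $o$ be the center. By (1),

$$s_i(\mathbf A_{xy})\ge\gamma\,s_i(\mathbf A_{xo})\ge\gamma\,s_i(\mathbf A_{xu}).$$

By (2), $s_i(\mathbf G_{xy})\ge\gamma\beta^{-2}s_i(\mathbf G_{xu})$. Since $\gamma\beta^{-2}\sigma_0/8=1/\kappa$, the pair $x,y$ is tame as well.

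It remains to bound the error for a tame pair $u,v$. We must rule out that its few small singular values carry much of the distance. Let $\Gamma=-\ln s_r(\mathbf G_{uv})$, and let the path from $u$ to $v$ have $k$ edges. Then $\mathbf D[u,v]\ge(k-2)f$. Together with (1) and (2), this gives

$$\Gamma\le k\ln\frac1\theta+\ln(2\beta^2)\le\Lambda+\frac\Lambda f\,\mathbf D[u,v].$$

Tameness gives $\mathbf D[u,v]\le\Lambda+4\eta\Gamma$. As $4\eta\Lambda/f\le1/2$, the two inequalities imply $\Gamma\le4\Lambda^2/f$. By Lemma 2,

$$\hat{\mathbf D}[u,v]\ge\mathbf D[u,v]-2\eta-4\eta\Gamma\ge\mathbf D[u,v]-\frac f{100}-\frac{8f}{100}.$$

With (b), this proves (c) and (d). □

### 2.4 Fast topology reconstruction

The algorithm maintains a partition of the leaves into *clades*, which are rooted subtrees cut off from $\Psi$ by an edge. Each clade has one *active* leaf, chosen to have the fewest edges to its root. For an active leaf $u$, let $o(u)$ be the node just outside its clade. Let $h(u)$ be the distance from $u$ to $o(u)$ in the tree metric $\mathbf D$.

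To estimate $h(u)$, choose any other active leaf $x$ that forms a trusted pair with $u$. Then set

$$\hat h(u)=\min_y\frac{\hat{\mathbf D}[u,x]+\hat{\mathbf D}[u,y]-\hat{\mathbf D}[x,y]}2,\tag{7}$$

where $y\ne u,x$ ranges over the active leaves that form a trusted pair with $u$. The pair $x,y$ need not be trusted, because an underestimate of its distance only increases the expression.

Two active leaves $u,v$ are *matched* if they form a trusted pair and

$$\hat{\mathbf D}[u,v]-\hat h(u)-\hat h(v)<f/2.$$

> **Algorithm** Chebyshev Triplets
>
> **Input:** A sample, the bounds $\beta,\theta,f,\varrho$, and an error probability $\delta$.
>
> C1 Compute $\hat{\mathbf D}[u,v]$ and $\hat\chi_{uv}$ for all pairs, as in §3.
>
> C2 Make each leaf a clade. Compute every $\hat h(u)$ and list the matched pairs.
>
> C3 **while** more than three leaves are active
>
> C4 &emsp; Remove a pair from the list, and join its clades under a new root.
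>
> C5 &emsp; Of the two leaves, keep active one with the fewest edges to that root. Call it $u$.
>
> C6 &emsp; If more than three leaves are active, recompute $\hat h(u)$ and list any matched pair containing $u$.
>
> C7 Join the three remaining clades at a new node, and output the tree.

Figure 1: *The Chebyshev Triplets algorithm.*

**Theorem 1.** *For a $(\beta,\theta,f)$-tree of depth at most $\varrho$, the event $\mathcal E$ implies that lines C2–C7 output $\Psi$. They take $\mathcal O(n^2)$ time.*

*Proof.* Assume inductively that the clades are correct and that at least four remain. Let $u$ be active. By the definition of depth, $u$ is within $\varrho+1$ edges of $o(u)$.

Each of the other two branches at $o(u)$ is a union of clades, and contains a leaf within $\varrho+1$ edges of $o(u)$. We may take that leaf to be active, because a path from $o(u)$ enters a clade through its root. By Lemma 4(a), both these leaves form trusted pairs with $u$. Hence (7) is well defined.

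For active $x,y$, the center of $uxy$ lies on the path from $o(u)$ to $x$. By Lemma 4(b,c), every term in (7) is therefore at least $h(u)-3f/20$. Now take for $y$ the nearby active leaf in the branch that contains neither $u$ nor $x$. The center is then $o(u)$, and by Lemma 4(c,d) this term is at most $h(u)+3f/20$. Thus $|\hat h(u)-h(u)|\le3f/20$.

If $o(u)=o(v)$, then the pair $u,v$ is trusted and $\mathbf D[u,v]=h(u)+h(v)$. Otherwise $\mathbf D[u,v]\ge h(u)+h(v)+f$. On a trusted pair, the matching test has error at most $4f/10$. So $u,v$ are matched exactly when $o(u)=o(v)$.

Such pairs exist and are disjoint, since contracting the clades leaves a binary tree with at least four leaves. Joining a pair creates a correct clade and does not change $o(\cdot)$ for the other clades. This completes the induction.

Line C2 takes $\mathcal O(n^2)$ time, and each of the $n-3$ iterations takes $\mathcal O(n)$ time. □

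## 3 Statistical efficiency of the algorithm

It remains to choose a sample length for which $\mathcal E$ is likely.

**Theorem 2.** *Consider a $(\beta,\theta,f)$-tree with $n$ leaves and depth at most $\varrho$, and let $m$ be given by (6). For every $0<\delta<1$, Chebyshev Triplets recovers the topology with probability at least $1-\delta$ from a sample of length*

$$\ell=\mathcal O\Big(\big(m^2\,r^{1-1/m}+m^7f^{-4}\big)\log\frac n\delta\Big).$$

*It uses $\mathcal O(n^2\ell)$ arithmetic operations. The implied constants are absolute.*

*Proof.* Let $r_0=\lceil24m^4/\eta^2\rceil$, and first suppose that $r\ge r_0$. Put

$$N=\frac{r\eta^2}{8m^4}\ge3,\qquad b=\Big\lceil\frac{4r}{3(N^{1/m}-1)}\Big\rceil.$$

Apply Lemma 1 to $L/m$ and $\chi/m$, and multiply the results by $m$. Each estimate has variance at most $2m^4N/r=\eta^2/4$. Its error thus exceeds $\eta$ with probability at most $1/4$.

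Take the median of $\lceil8\ln(n^2/\delta)\rceil$ independent repetitions, using the same sites for all pairs. Hoeffding's inequality and a union bound over fewer than $n^2$ estimates give $\mathbb P\{\mathcal E\}\ge1-\delta$. Theorem 1 now applies.

To bound the length, note that $N^{1/m}-1\ge N^{1/m}/(2m)$. Also $(8m^4/\eta^2)^{1/m}=\mathcal O(1)$, because $m\ge\ln(1/\eta)$. One repetition therefore uses $mb=\mathcal O(m^2r^{1-1/m})$ sites.

If $r<r_0$, draw for each site an independent uniform tag from $\lceil r_0/r\rceil$ values, and append it to every label at that site. This replaces each $\mathbf A_{uv}$ by its Kronecker product with an identity matrix. The result is a sample from a $(\beta,\theta,f)$-tree with the same topology and an alphabet of size between $r_0$ and $2r_0$. One repetition then uses $\mathcal O(m^2r_0)=\mathcal O(m^7f^{-4})$ sites, since $\Lambda^4=\mathcal O(m)$.

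The Chebyshev coefficients are found once, by interpolation, in $\mathcal O(m^2)$ operations. Each pair of leaves costs $\mathcal O(\ell)$ operations by Lemma 1. □

*Remark.* Fix $\beta,\theta$ and $f$. Then $m=e^{\mathcal O(\varrho)}$, and $m$ does not depend on $r$. For bounded depth, $\ell=\mathcal O(r^{1-1/m}\log(n/\delta))$. In general, $\ell/r$ is at most polynomial in $n$ for all trees, and at most polylogarithmic for almost all trees.

## 4 Lower bounds

We divide the alphabet into many small blocks that never exchange letters. A short sample visits each block only a few times. It then suffices to make two hypotheses agree on a few sites within one block.

### 4.1 Block alphabets

Let $P_t$ be distributions on a common finite set, indexed by $c$ *types*. Let $\mu_0,\mu_1$ be probability distributions on the types.

In experiment $i\in\{0,1\}$ there are $B$ blocks. The number of blocks of type $t$ is fixed and is within 1 of $B\mu_i(t)$. The types are assigned to the blocks in uniformly random order. Each site, independently, is either a *filler* or a visit to a block. Fillers have the same probability and distribution in both experiments. A visit chooses a block uniformly, and reports its index and a draw from the distribution of its type.

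**Lemma 5.** *Suppose that $\sum_t\mu_0(t)P_t^{\otimes k}=\sum_t\mu_1(t)P_t^{\otimes k}$ for some $k\ge1$. For $\ell\le\frac12B^{k/(k+1)}$ sites, the total variation distance between the experiments is at most $1/8+o(1)$ as $B\to\infty$.*

*Proof.* The probability that some block is visited more than $k$ times is at most $\binom{\ell}{k+1}B^{-k}\le1/8$. Condition on a sequence of visits for which this does not happen.

The types of the visited blocks are at most $\ell$ draws without replacement from an urn with $B$ balls of $c$ colors. Their law is within $2c\ell/B$ in total variation of the law of draws with replacement (Diaconis and Freedman 1980, Theorem 4). That law is within $c\ell/(2B)$ of independent draws from $\mu_i$. With independent types, the two experiments coincide by hypothesis. The total distance is thus at most $1/8+5c\ell/B$. □

We use the lemma when each type is the leaf distribution of a small evolutionary tree. The blocks get disjoint alphabets, and filler letters that never mutate bring the total to $r$. If all small trees in an experiment share a topology, then together they form one evolutionary tree, whose matrices $\mathbf A_{uv}$ are block diagonal.

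Finally, we name the letters by a uniformly random bijection with $\{1,\dots,r\}$. A sample from the resulting tree can be simulated from the experiment by giving each newly seen letter a random unused name. Lemma 5 therefore applies to these samples. For large $B$, no algorithm identifies the experiment with probability $2/3$ in both cases.

### 4.2 Recovering the topology

The construction uses a resolved quartet on $q$ letters that is a limit of star trees on $q+1$ letters. Polynomial extrapolation expresses this limit through stars that are well conditioned.

Given $\beta>1$ and $0<\theta<1$, set

$$\tau=\max\{\theta,\beta^{-1/3}\},\qquad\alpha=\min\{\tfrac12,1-\tau\},\qquad\omega=\frac{1+\sqrt\tau}{1-\sqrt\tau}.$$

**Theorem 3.** *Suppose that*

$$k=\Big\lfloor\frac{\ln\big(\alpha^2/(5f)\big)}{5\ln\omega}\Big\rfloor\ge1.$$

*For all sufficiently large $r$, every algorithm with success rate at least $2/3$ on all $(\beta,\theta,f)$-trees with four leaves needs more than $\frac\alpha6\,r^{1-1/(k+1)}$ sites.*

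*Proof.* Let $q=\lceil1/\alpha\rceil$. Then $q/(q+1)\ge\tau$ and $q+1\le2/\alpha$.

*The types.* For a quartet topology $\psi=uv|xy$ and $0\le t\le1$, define a distribution $P_{\psi,t}$ on $\{0,\dots,q\}^4$ as follows. Draw a hidden letter from

$$(\pi_0,\dots,\pi_q)=\frac{1-t}{q}\,(\alpha,1-\alpha,1,\dots,1)+\frac t{q+1}\,(1,\dots,1).$$

If it is not 0, all four leaves copy it. If it is 0, each leaf independently keeps 0 with probability $t$. Otherwise the leaf shows 1 if it is $u$ or $v$, and 2 if it is $x$ or $y$. The entries of $P_{\psi,t}$ are polynomials in $t$ of degree at most 5.

For $t\ge\tau$, this is a star tree on $q+1$ letters. It can be realized on *any* quartet topology, with the identity matrix on the internal edge. A pendant edge mixes only the letter 0 and one letter $i\in\{1,2\}$. All singular values of its matrix $\mathbf A$ equal 1, except possibly one. Since $\pi_0\le\pi_i$, the square of that value is

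$$\frac{t\pi_i}{\pi_i+(1-t)\pi_0}\ge\frac{t}{2-t}\ge\tau^2.$$

For $t=0$, the letter 0 never appears at a leaf. We realize $P_{\psi,0}$ on the topology $\psi$, using only the letters $1,\dots,q$. The neighbor of $u$ and $v$ has a uniform label. The internal edge changes 1 to 2 with probability $\alpha$, and the pendant edges copy. The internal edge has a single singular value different from 1, namely $\sqrt{(1-\alpha)/(1+\alpha)}$. This value lies between $\tau$ and $e^{-\alpha}$.

In both cases, all letter frequencies lie between $\tau^2/(q+1)$ and $1/(\tau q)$.

*Agreement on $k$ sites.* Let $t_0,\dots,t_{5k}$ be the extreme points of $T_{5k}$, mapped affinely to $[\tau,1]$. Lagrange interpolation gives numbers $a_j$ such that $F(0)=\sum_ja_jF(t_j)$ for every polynomial $F$ of degree at most $5k$. Their signs alternate. Applying the formula to the shifted Chebyshev polynomial gives

$$\sum_j|a_j|=T_{5k}\Big(\frac{1+\tau}{1-\tau}\Big)\le\omega^{5k}.$$

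Write $a_j^+$ and $a_j^-$ for the positive and negative parts of $a_j$. Applying the formula to the entries of $P_{\psi,t}^{\otimes k}$ gives

$$P_{\psi,0}^{\otimes k}+\sum_ja_j^-P_{\psi,t_j}^{\otimes k}=\sum_ja_j^+P_{\psi,t_j}^{\otimes k}.\tag{8}$$

Let $\psi'=ux|vy$ and $Z=1+\sum_j|a_j|\le2\omega^{5k}$. Let $\mu_0$ give weight $1/Z$ to the type $(\psi,0)$, weight $a_j^-/Z$ to $(\psi,t_j)$, and weight $a_j^+/Z$ to $(\psi',t_j)$. Define $\mu_1$ by exchanging $\psi$ and $\psi'$. By (8), both mixtures of $k$-th tensor powers equal

$$\frac1Z\sum_ja_j^+\big(P_{\psi,t_j}^{\otimes k}+P_{\psi',t_j}^{\otimes k}\big).$$

All types of $\mu_0$ are realized on $\psi$, and all types of $\mu_1$ on $\psi'$.

*The trees.* Take $B=\lfloor r/(q+1)\rfloor$, and round the numbers of blocks symmetrically in the two experiments. Both then have the same number $B_0\ge B/Z-1$ of blocks with $t=0$. The blocks use $R=(q+1)B-B_0$ letters. Give each block probability $R/(rB)$, and give each of the $r-R$ filler letters probability $1/r$.

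A block has probability between $q/r$ and $(q+1)/r$. All frequencies therefore lie in $[\tau^3/r,\tau^{-2}/r]$, which is contained in $[1/(\beta r),\beta/r]$. All singular values on edges are at least $\tau\ge\theta$. The internal edge has length at least

$$\frac{\alpha B_0}r\ge\frac{\alpha^2}{4\omega^{5k}}-o(1)\ge\frac54f-o(1).$$

For large $r$, both experiments thus produce only $(\beta,\theta,f)$-trees, and $B\ge\alpha r/3$. Lemma 5 completes the proof. □

**Corollary 6.** *Fix $n\ge4$, $\beta>1$ and $0<\theta<1$. Let $\ell^*$ be the least sample length that permits success rate $2/3$ on all $(\beta,\theta,f)$-trees with $n$ leaves. There are constants $c_1,c_2>0$ such that, for every sufficiently small $f$ and then all sufficiently large $r$,*

$$r^{1-c_1/\ln(1/f)}\le\ell^*\le r^{1-c_2/\ln(1/f)}.$$

*Proof.* Here $m=\mathcal O(\ln(1/f))$, so Theorem 2 gives the upper bound. Theorem 3 gives the lower bound for $n=4$.

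For larger $n$, let $\mathbf M$ be the mutation matrix that replaces a letter by a uniform one with probability $2f$. It preserves the frequency bounds, and its normalized matrix satisfies $\|\mathbf A-\mathbf I\|=\mathcal O(\beta f)$. Its determinant is $(1-2f)^{r-1}$, and by concavity it does not decrease the product of the frequencies. Hence it contributes length at least $f$.

Take the trees of Theorem 3 with $\sqrt\theta$ in place of $\theta$. Extend one pendant edge by $\mathbf M$, and attach there a fixed subtree with $n-3$ leaves and $\mathbf M$ on every edge. For small $f$ this gives $(\beta,\theta,f)$-trees. Their samples can be simulated from the four-leaf samples, so the lower bound carries over. □

*Remark.* As $\tau\to0$, we have $\ln\omega\sim2\sqrt\tau$. Thus the integer $k$, like $m$, grows polynomially when $\beta$ and $1/\theta$ grow together.

### 4.3 Estimating a distance

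For a single distance, the upper and lower bounds meet more closely.

**Theorem 4.** *Fix $0<\sigma<1$, $\epsilon>0$ and an integer $K\ge1$, and let $\lambda=(1-\sigma)/(1+\sigma)$. Consider the problem of estimating $d(u,v)$ within $\epsilon$, with probability $2/3$, for all pairs with uniform letter frequencies and $s_r(\mathbf A_{uv})\ge\sigma$. As $r\to\infty$:*

*(a) if $\epsilon>\dfrac{\lambda^{K+1}}{(K+1)(1-\lambda)}$, then $\mathcal O(r^{1-1/(2K)})$ sites suffice;*

*(b) if $\epsilon<\dfrac{\lambda^K}{2K}$, then $\Omega(r^{1-1/(2K)})$ sites are necessary.*

*Proof.* For (a), note that $\beta=1$ and $\mathbf G_{uv}=\mathbf A_{uv}/2$. Take $L$ from Lemma 2, and apply Lemma 1 to a constant multiple of $L(2x)$, with $m=2K$. The bias is bounded by a constant smaller than $\epsilon$. The variance is as small as desired when $b$ is a large enough multiple of $r^{1-1/(2K)}$.

For (b), choose $x_0,\dots,x_K\in[\sigma,1]$ with $y(x_i)=\cos(i\pi/K)$. Let the signed measure $\nu$ put mass $(-1)^i/K$ on $x_i$, halved for $i=0$ and $i=K$. Summing over roots of unity shows that $\int T_j(y(x))\,d\nu$ is 1 when $j$ is an odd multiple of $K$, and 0 otherwise. Hence $\nu$ annihilates the even polynomials of degree below $2K$. By (5), $\int-\ln x\,d\nu\ge\lambda^K/K$.

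The measures $2\nu^+$ and $2\nu^-$ are probability distributions. Obtain $\mu_0$ and $\mu_1$ from them by giving $x$ an independent uniform sign. Their moments agree up to order $2K-1$.

A block of type $x$ has two uniformly distributed letters, and the two leaves agree with probability $(1+x)/2$. Its distribution is affine in $x$, so Lemma 5 applies with $k=2K-1$. Take $B=\lfloor r/2\rfloor$ and give every letter frequency $1/r$.

A block has singular values 1 and $|x|$. The distance in experiment $i$ is therefore $\frac12\int-\ln|x|\,d\mu_i+o(1)$. The two distances differ by at least $\lambda^K/K-o(1)>2\epsilon$. An estimate within $\epsilon$ would identify the experiment, so it needs more than $\frac12B^{1-1/(2K)}$ sites. □

*Remark.* If $\sigma\ge1/2$, then for every $K$ both conditions hold on a nonempty interval of $\epsilon$. On that interval the optimal length is $\Theta(r^{1-1/(2K)})$. For every $\sigma$, the optimal exponent of $r$ is

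$$1-(1+o(1))\frac{\operatorname{artanh}\sigma}{\ln(1/\epsilon)}\qquad(\epsilon\to0).$$

## 5 Concluding remarks

The general Markov model has about $r^2$ parameters on each edge. Its topology can still be recovered from sequences in which all but a vanishing fraction of the letters are absent. No single exponent below 1 works for all edge lengths. Over a fixed alphabet a short edge costs a polynomial factor in $1/f$, whereas over a large alphabet it also changes the exponent of $r$.

The results are asymptotic, and the constants make the algorithm unsuitable for nucleotide or protein data. Unlike the algorithm of Csűrös (2002), ours takes bounds on the model as input.

Two questions remain open. The saving $1/m$ in Theorem 2 decreases exponentially with the depth, while our lower bound does not depend on the depth. Also, Theorem 3 needs $\beta>1$, so it does not cover trees whose letter frequencies are exactly uniform.
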